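# The resolution limit of overfitted generalized k-means

Claude

*Autonomous unpublished manuscript*

## Abstract

When k-means is given more centers than there are true clusters, its labels can be a perfect refinement of the true labels. The general guarantees of this kind need the clusters to be farther apart than the k-means cells are wide. We ask how much separation is necessary, and we answer for every instance rather than for a worst one. For an arbitrary distribution, optimal solutions can refine the truth for all large numbers of centers only if the clusters have disjoint supports. For $r$-dimensional clusters at distance $\delta$, we prove
$$\delta+\max_{L\le M\le CL}\mathrm{Miss}_M^{1/r}\ \gtrsim\ L^{-1-1/r},$$
where $\mathrm{Miss}_M$ is the misclassification rate with $M$ centers. The right side is $L$ times smaller than a cell, yet the bound is sharp in each term for every $r\ge1$. In particular, a smooth curve broken by a gap of width $\delta$ is perfectly refined from order $\delta^{-1/2}$ centers onward, long before the cells are as small as the gap.

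## 1 Introduction

Let $\mu$ be a probability measure on a separable Banach space $\mathcal X$, and let $p\ge1$. Generalized k-means with $L$ centers minimizes
$$Q(\xi;\mu)=\Big(\int\min_{1\le\ell\le L}\|x-\xi_\ell\|^p\,d\mu(x)\Big)^{1/p},\qquad \xi\in\mathcal X^L, \tag{1}$$
and labels each point by its nearest center. Suppose that $x\sim\mu$ also carries a true label $z\in[K]$, with $K\ge2$. Write $\mu_k=\mathbb P(x\in\cdot\,,\,z=k)\neq 0$, let $\mathcal C_k$ be the support of $\mu_k$, and put
$$\delta=\min_{k\ne k'}\operatorname{dist}(\mathcal C_k,\mathcal C_{k'}).$$
A finite data set is covered by taking its empirical distribution.

Most work on label consistency takes $L=K$ [5, 13]. Zhang and Amini [16] studied $L>K$. They showed that enough centers give a *refinement* of the true labels, even when the clusters are manifolds. Their method compares the solution with constructed "fake" centers, and is informative once the cost (1) is small relative to $\delta$. On $r$-dimensional clusters this requires $L\gtrsim\delta^{-r}$. The same reasoning, that small cells cannot bridge a wide gap, supports methods that merge k-means cells afterwards [1].

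Less is known about necessity. The lower bounds in [16, Proposition 1] and [12] construct particular data sets on which recovery fails. Optimal solutions have also been computed for particular pairs of segments with a fixed gap [2, 14]. Quantization theory describes the cost and the size of optimal cells [3, 7, 8, 9], but not where their boundaries fall. These results leave room for a favorable distribution on which k-means keeps following the true boundary with no gap at all, for instance along a deep valley of the density.

In this paper, we show that no such distribution exists, and we find the narrowest gap that k-means can follow. For $r$-dimensional clusters, the number $L^*$ of centers from which refinement is perfect satisfies
$$\delta^{-r/(r+1)}\ \lesssim\ L^*\ \lesssim\ \delta^{-r}, \tag{2}$$
and both ends are attained. The upper bound uses standard tools. The lower bound, its extension to approximate recovery, and its sharpness are, to our knowledge, new.

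The proof puts a price on centers, as in the Lagrangian relaxation of Jain and Vazirani [11]. If optimal solutions respect a cut, its two sides can be optimized separately at each price. As the price falls, one side can change its centers while the other keeps its own. The Voronoi boundary has to stay in the gap, so each change alters the distance from the gap to the nearest center by $O(\delta)$. Over $O(L)$ changes, this distance must fall by order $L^{-1/r}$.

**Notation.** $B(x,t)$ is a closed ball, $\mathcal C=\bigcup_k\mathcal C_k$, and $d(x,S)$ is the distance from $x$ to $S$. A *list* $S$ is a nonempty finite sequence of points, possibly with repetitions, and $|S|$ is its length. We write $V(S;\nu)=\int d(x,S)^p\,d\nu$, $V(S)=V(S;\mu)$ and $V_L=\inf_{|S|=L}V(S)$. Positive constants $c,C$ may change from line to line.

## 2 Main Results

We begin with the assumption on the solutions.

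**Assumption 1.** *The measure $\mu$ has a finite $p$th moment, and for each $L$ the list $\widehat\xi^{(L)}$ minimizes* (1).

Minimizers exist, for example, in finite-dimensional spaces and in Hilbert spaces. Let $\widehat z^{(L)}(x)$ be the index of a center nearest to $x$. Its level sets are the *cells*. Our results hold for every choice of minimizers and every measurable rule for breaking ties.

**Definition 1.** Following [16], for $L\ge K$ let
$$\mathrm{Miss}_L=\min_\omega\ \mathbb P\big(z\ne\omega(\widehat z^{(L)}(x))\big),$$
where $\omega:[L]\to[K]$ is surjective. The *refinement threshold* $L^*\le\infty$ is the least $L\ge K$ such that $\mathrm{Miss}_M=0$ for all $M\ge L$.

### 2.1 Arbitrary distributions

The first result needs no density and no bound on the dimension.

**Theorem 1** (Separation is necessary). *Suppose $\mathcal C$ is infinite. If $L^*<\infty$, then $\mathcal C_1,\dots,\mathcal C_K$ are pairwise disjoint. When $\mathcal C$ is compact, the converse also holds.*

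**Example 1** (A deep valley). Let $\mu$ have density proportional to $e^{-1/x^2}$ on $[-1,1]$, and label points by their sign. The problem is symmetric, and the density vanishes to infinite order at the boundary. Even so, for infinitely many $L$, every optimal solution has a cell that crosses the origin. □

Theorem 1 determines all the cuts that k-means eventually respects. The idea of looking for clusters in what many k-means runs share is due to Fred and Jain [4].

**Corollary 1.** *Suppose $\mathcal C$ is compact and infinite. Up to $\mu$-null sets, a Borel set is a union of cells for all large $L$ if and only if it is both open and closed in $\mathcal C$. In particular, the optimal partitions can be nested for all large $L$ only if $\mathcal C$ is totally disconnected.*

Nested optimal partitions do occur for the Cantor distribution [6].

**Remark 1.** A necessary condition must involve more than one $L$, and it cannot hold for all constant-factor approximations. Take the uniform law on $[0,1]$, with its two halves as the clusters. For even $L$, the optimal solution is a perfect refinement. For odd $L$, add a center at $0$ to the optimal solution with $L-1$ centers. This is again a perfect refinement, and its cost is within a factor $L/(L-1)$ of optimal.

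### 2.2 Clusters of dimension $r$

To obtain rates we use Ahlfors regularity above a scale $s_0$. A positive $s_0$ admits finite data sets.

**Definition 2.** Let $r>0$, $A\ge1$ and $0\le s_0\le1$. The labeled distribution is *$(r,A,s_0)$-regular* if $\mathcal C$ is compact and, for $s_0\le t\le1$,
$$\mu_k(B(x,t))\ge t^r/A\quad(x\in\mathcal C_k,\ k\in[K]),\qquad \mu(B(x,t))\le At^r\quad(x\in\mathcal X).$$

A mixture of densities bounded above and below on compact $r$-dimensional submanifolds is regular with $s_0=0$. The submanifolds are allowed to intersect.

**Theorem 2** (Resolution limit). *There are constants $c,C$, depending only on $(r,A,p)$, such that the following hold for every $(r,A,s_0)$-regular distribution and every $L\ge C$.*

*(a) If $s_0\le L^{-1/r}\le\delta/C$, then $\mathrm{Miss}_M=0$ for all $M\ge L$.*

*(b) In all cases,*
$$s_0+\delta+\max_{L\le M\le CL}\mathrm{Miss}_M^{1/r}\ \ge\ cL^{-1-1/r}. \tag{3}$$

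For $s_0=0$ and $0<\delta\le1$, this gives (2). For $s_0=\delta=0$, it says that every range $[L,CL]$ contains a solution with error at least $cL^{-1-r}$. Thus, when $s_0=0$, the error either vanishes eventually or fails to be $o(L^{-1-r})$.

The cells have size $L^{-1/r}$, so the extra factor $1/L$ in (3) may look like a loss in the proof. The next result shows that it cannot be removed.

**Proposition 1** (Sharpness). *Let $p=2$ and $r\ge1$. There are constants $c,C$, depending only on $r$, such that for every $L\ge C$, each of the following occurs for some $(r,2^r,0)$-regular distribution with two clusters in a Hilbert space:*

*(a) $0<\delta\le CL^{-1-1/r}$, and $\mathrm{Miss}_M=0$ for all $M\ge L$;*

*(b) $\delta=0$, and $\mathrm{Miss}_M\le CL^{-1-r}$ for all $L\le M\le L^{3/2}$;*

*(c) $\delta\ge cL^{-1/r}$, and $\mathrm{Miss}_M>0$ for all $2\le M\le L$.*

For $r=1$, the examples in (a) and (b) lie on the real line. In (b), a notch of width about $L^{-2}$, in which a uniform density is halved, holds a cell boundary in place. For $r>1$, our examples are infinite-dimensional. We do not know whether (3) can be improved for smooth submanifolds of $\mathbb R^d$ of dimension $r\ge2$.

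## 3 The case of narrow gaps

We now return to the curves and manifolds that motivate overfitting in [16].

### 3.1 Broken curves

The lower end of (2) is attained whenever a short arc is removed from a smooth curve. Let $\gamma:[0,1]\to\mathbb R^d$ be smooth and injective, with $\gamma'\ne0$ everywhere. Let $f$ be a smooth positive density on $[0,1]$, and fix $t_0\in(0,1)$. Draw $t$ from $f$ conditioned on $t\notin(t_0,t_0+b)$. Set $x=\gamma(t)$, and label $x$ by the side of the gap on which $t$ falls.

**Proposition 2.** *For the Euclidean norm, $p=2$ and all sufficiently small $b>0$,*
$$c\,\delta^{-1/2}\le L^*\le C\delta^{-1/2},$$
*where $c$ and $C$ depend only on $(\gamma,f,t_0)$.*

At the threshold, the cost (1) is of order $\sqrt\delta$, which is much larger than $\delta$. The fake-center bound of [16] is therefore vacuous in this regime.

The cells behave like an elastic chain. Moving one boundary a distance $u\lesssim1/L$ to reach the gap costs $O(uL^{-3})$, because all $L$ cells share the stretching. It saves order $u\delta/L$ in the cell that crossed the gap. Two parallel curves have no such mechanism, and they are the example in Proposition 1(c).

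### 3.2 Samples from submanifolds

Theorem 2 carries over to samples as follows.

**Corollary 2.** *Draw $n\ge C$ independent labeled points from an $(r,A,0)$-regular distribution, and solve* (1) *for their empirical measure. With probability at least $1-1/n$, the following hold for all $L\ge C$.*

*(a) If $C\delta^{-r}\le L\le cn/\log n$, every $M\ge L$ gives a perfect refinement.*

*(b) If $L^{r+1}\le c\min\{\delta^{-r},\,n/\log n\}$, some $M\in[L,CL]$ misclassifies at least $cnL^{-1-r}$ points.*

*The constants depend only on $(r,A,p)$, and $\delta=0$ is allowed in (b).*

## 4 Proofs

For a price $\lambda>0$, let $F(\lambda)=\min_{M\ge1}(V_M+\lambda M)$. Call a list $T$ *$\eta$-optimal at price $\lambda$* if $V(T)+\lambda|T|\le F(\lambda)+\eta$. For such a list, adding an entry lowers $V$ by at most $\lambda+\eta$, and deleting one raises $V$ by at least $\lambda-\eta$.

Taking centers from a dense sequence shows, by dominated convergence, that $V_M\to0$. Hence $F(\lambda)\to0$ as $\lambda\to0$. We also use repeatedly that
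$$d(x,T)\ge3\rho\quad\Longrightarrow\quad\text{adding $x$ to $T$ lowers $V$ by at least }\mu(B(x,\rho))\,\rho^p. \tag{4}$$
Indeed, on $B(x,\rho)$ the distance to the list drops from at least $2\rho$ to at most $\rho$.

Three lemmas are needed. The first contains the main idea. The other two are insertion and deletion estimates of the kind used in [8, 9], and the marking argument in Lemma 3 comes from the analysis of local search [10].

**Lemma 1** (Splicing). *Let $\mu=\nu_1+\nu_2$, $W=\{L,\dots,L'\}$, $0<\lambda_2<\lambda_1$, $\eta\ge0$, $\zeta>0$ and $x_0\in\mathcal X$. Assume:*

1. *For each $\lambda\in[\lambda_2,\lambda_1]$, the minimum defining $F(\lambda)$ is attained in $W$.*
2. *The entries of any $\eta$-optimal list at price $\lambda_1$ are at least $\zeta$ apart.*
3. *Any $\eta$-optimal list at price $\lambda_2$ has an entry within $\zeta/4$ of $x_0$.*
4. *For each $M\in W$, there are lists $S_M^1,S_M^2$ of total length $M$ with $V(S_M^1;\nu_1)+V(S_M^2;\nu_2)\le V_M+\eta$.*

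*If $0<s\le\zeta/8$ and $\nu_j(B(x_0,s))\ge q>0$ for $j=1,2$, then*
$$\tau:=2s+\frac{\eta}{q(\zeta/8)^{p-1}}\ \ge\ \frac{\zeta}{8L'}.$$

*Proof.* Put $F_j(\lambda)=\min_{M\in W}\{V(S_M^j;\nu_j)+\lambda|S_M^j|\}$. By assumptions 1 and 4, $F_1+F_2\le F+\eta$ on $[\lambda_2,\lambda_1]$. Fix a price in this interval. Let $T_1,T_2$ be any lists attaining $F_1(\lambda),F_2(\lambda)$, possibly from different values of $M$, and let $T$ be their concatenation. Then
$$F_1(\lambda)+F_2(\lambda)=V(T)+\lambda|T|+X,$$
where
$$X=\int\big(d(x,T_1)^p-d(x,T_2)^p\big)_+d\nu_1+\int\big(d(x,T_2)^p-d(x,T_1)^p\big)_+d\nu_2 .$$
Since $V(T)+\lambda|T|\ge F(\lambda)$ and $X\ge0$, the list $T$ is $\eta$-optimal and $X\le\eta$.

Write $D(S)=\max\{d(x_0,S),\zeta/4\}$. We claim that
$$|D(T_1)-D(T_2)|\le\tau. \tag{5}$$
Suppose $D(T_1)-D(T_2)=2s+u$ with $u>0$. Then $d(x_0,T_1)=D(T_1)>\zeta/4$. On $B(x_0,s)$ we therefore have $d(x,T_1)\ge d(x,T_2)+u$ and $d(x,T_1)\ge\zeta/8$. Since $a^p-b^p\ge a^{p-1}(a-b)$ for $a\ge b\ge0$, it follows that $\eta\ge X\ge q(\zeta/8)^{p-1}u$. The other sign is symmetric, and (5) follows.

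The function $F_1$ is concave and piecewise affine, with integer slopes between $1$ and $L'-1$. So $[\lambda_2,\lambda_1]$ splits into $N\le L'-1$ consecutive closed intervals, on each of which a single list attains $F_1$. Call these lists $T^{(1)},\dots,T^{(N)}$, starting from $\lambda_1$. At a common endpoint, both $T^{(i)}$ and $T^{(i+1)}$ can be paired with the same $T_2$. Thus (5) gives
$$|D(T^{(i)})-D(T^{(i+1)})|\le2\tau .$$

At $\lambda_1$, assumption 2 gives $d(x_0,T_1)+d(x_0,T_2)\ge\zeta$, so $D(T^{(1)})\ge\zeta/2-\tau$. At $\lambda_2$, assumption 3 gives $\min_jD(T_j)=\zeta/4$, so $D(T^{(N)})\le\zeta/4+\tau$. Together these yield $\zeta/4\le2N\tau$. □

**Lemma 2.** *Assume $(r,A,s_0)$-regularity. For $\rho>0$ with $s_0\le\rho\le1$, put $\lambda_\rho=\rho^{r+p}/(2A)$.*

*(a) $\mathcal C$ is covered by at most $A\rho^{-r}$ balls of radius $2\rho$, and $F(\lambda_\rho)\le(3\rho)^p$.*

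*(b) If $s_0\le(2AL)^{-1/r}$, then $V_L\ge\frac12(2AL)^{-p/r}$.*

*(c) Let $T$ be $\eta$-optimal at price $\lambda_\rho$, with $\eta\le\lambda_\rho/2$. Then $d(x,T)<3\rho$ on $\mathcal C$, and the entries of $T$ are at least $c_0\rho$ apart, where $c_0=(A^23^r4^pp)^{-1}$.*

*Proof.* For (a), take a maximal subset of $\mathcal C$ with pairwise distances above $2\rho$. The balls of radius $\rho$ about its points are disjoint, so it has at most $A\rho^{-r}$ points. Using it as a list gives $F(\lambda_\rho)\le(2\rho)^p+\rho^p/2\le(3\rho)^p$.

For (b), any $L$ balls of radius $(2AL)^{-1/r}$ carry mass at most $1/2$.

For (c), a point of $\mathcal C$ with $d(x,T)\ge3\rho$ would give a gain of at least $2\lambda_\rho>\lambda_\rho+\eta$ in (4). Next, suppose two entries are at distance $a\le\rho$, and delete one. In $\mathcal C$, only points within $3\rho$ of it are affected, and their distance to the list grows by at most $a$. Hence $\lambda_\rho/2\le A(3\rho)^r\,p(4\rho)^{p-1}a$, which says $a\ge c_0\rho$. □

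**Lemma 3** (Cell size). *Assume $(r,A,s_0)$-regularity, and suppose $\rho=(2A/L)^{1/r}$ lies in $[s_0,1/6]$. Then $d(x,\widehat\xi^{(M)})<18\rho$ for all $x\in\mathcal C$ and $M\ge L$.*

*Proof.* Write $S=\widehat\xi^{(M)}$. By Lemma 2(a), at most $L/2$ balls of radius $2\rho$ cover $\mathcal C$, so $V_M\le(2\rho)^p$. For each ball, mark an entry of $S$ nearest to its center. The marked entries form a list $S'$ with $d(x,S')\le d(x,S)+4\rho$ on $\mathcal C$. Minkowski's inequality gives $V(S')\le(6\rho)^p$.

At least $L/2$ entries are unmarked. The cell of one of them contributes at most $2(6\rho)^p/L=6^p\rho^{r+p}/A$ to $V(S')$. Deleting that entry from $S$ raises $V$ by at most this amount. If some $x\in\mathcal C$ had $d(x,S)\ge18\rho$, then by (4), inserting $x$ would lower $V$ by at least $(6\rho)^{r+p}/A$. This contradicts optimality. □

*Proof of Theorem 1.* Suppose $\mathrm{Miss}_M=0$ for all $M\ge L$, and that $x_0\in\mathcal C_1\cap\mathcal C_2$. Put $\nu_1=\mu_1$ and $\nu_2=\mu-\mu_1$. Split $\widehat\xi^{(M)}$ into the centers that the optimal $\omega$ maps to $1$ and the remaining centers. This gives assumption 4 of Lemma 1 with $\eta=0$, for every $L'$.

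Since $\mathcal C$ is infinite, $V_L>0$. Choose $\lambda_1$ with $F(\lambda_1)<V_L$. If a $0$-optimal list $T$ at this price has two entries at distance $a$, deleting one shows that $(V(T)+\lambda_1)^{1/p}\le V(T)^{1/p}+a$. Since $V(T)\le F(\lambda_1)$, concavity gives assumption 2 with
$$\zeta=(F(\lambda_1)+\lambda_1)^{1/p}-F(\lambda_1)^{1/p}>0 .$$
Choose $0<\lambda_2<\min\{\lambda_1,\ \mu(B(x_0,\zeta/12))(\zeta/12)^p\}$. Then (4) gives assumption 3. For $\lambda\in[\lambda_2,\lambda_1]$, any $M$ attaining $F(\lambda)$ has $V_M<V_L$ and $\lambda_2M\le F(\lambda_1)$. So assumption 1 holds with $L'=\lceil F(\lambda_1)/\lambda_2\rceil$.

Both $\nu_1$ and $\nu_2$ charge every ball about $x_0$. Lemma 1 now gives $2s\ge\zeta/(8L')$ for all small $s>0$, a contradiction.

For the converse, compactness gives $\inf_{x\in\mathcal C}\mu(B(x,\rho))>0$ for each $\rho>0$. A point $x\in\mathcal C$ with $d(x,\widehat\xi^{(L)})\ge2\rho$ forces $V_L\ge\mu(B(x,\rho))\rho^p$. Since $V_L\to0$, the diameters of the cells within $\mathcal C$ tend to zero uniformly. Disjoint compact supports have $\delta>0$, so eventually no cell meets two of them. □

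*Proof of Corollary 1.* Let $E$ be a Borel set with $0<\mu(E)<1$, and label points by membership in $E$. The two supports are closed and cover $\mathcal C$. They are disjoint exactly when $E$ agrees, up to a null set, with an open and closed subset of $\mathcal C$. Theorem 1 gives the first claim. If the partitions are eventually nested, that claim applies to every cell at a large level. Thus $\mathcal C$ has partitions into open and closed sets of arbitrarily small diameter. □

*Proof of Theorem 2.* Part (a) follows from Lemma 3, because two points of $\mathcal C$ in one cell are less than $36(2A/L)^{1/r}$ apart.

For (b), set
$$h=\tfrac17(2AL)^{-1/r},\qquad\zeta=c_0h,\qquad s=c_1h/L,\qquad q=s^r/A,$$
where $c_1\le c_0/24$ is a small constant chosen below. In Lemma 1, take the higher price to be $\lambda_h$, the lower price to be $\lambda_{\zeta/12}$, and $L'=\lceil(3h)^p/\lambda_{\zeta/12}\rceil\le CL$. It suffices to derive a contradiction from
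$$s_0\le s,\qquad\delta\le s,\qquad\mathrm{Miss}_M<q\ \text{ for all }M\in W=\{L,\dots,L'\}.$$
By Lemma 2(a,b), $F(\lambda_h)\le(3h)^p<V_L$. Assumption 1 follows as in the proof of Theorem 1.

Number the clusters so that some $x_0\in\mathcal C_1$ is at distance $\delta$ from $\mathcal C_2$. Put $\nu_1=\mu_1$ and $\nu_2=\mu-\mu_1$. Then $\nu_j(B(x_0,2s))\ge q$ for both $j$. Split $S_M=\widehat\xi^{(M)}$ into $S_M^1$ and $S_M^2$ according to whether the optimal $\omega$ takes the value $1$.

Let $x$ be in the support of $\nu_j$. Since $\nu_j(B(x,s))\ge q>\mathrm{Miss}_M$, some $y\in B(x,s)$ is assigned to a center in $S_M^j$. Therefore
$$d(x,S_M^j)\le s+d(y,S_M)\le d(x,S_M)+2s.$$
The distances $d(x,S_M^j)$ and $d(x,S_M)$ differ only on misclassified mass, which is less than $q$ in total. Lemma 3 gives $d(x,S_M)\le Ch$. So assumption 4 holds with $\eta=C_1qh^{p-1}s$, where $C_1$ does not depend on $c_1$.

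For small $c_1$ we have $\eta\le\lambda_{\zeta/12}/2$, and Lemma 2(c) gives assumptions 2 and 3. Lemma 1, applied with radius $2s$, yields
$$\big(4+C_1(8/c_0)^{p-1}\big)\,s\ \ge\ \frac{c_0h}{8CL}.$$
This fails when $c_1$ is small enough. □

The next two proofs use a standard fact. For $p=2$ in a Hilbert space, the cost of a set $E$ about its centroid is
$$\frac1{2\mu(E)}\iint_{E\times E}\|x-y\|^2\,d\mu(x)\,d\mu(y), \tag{6}$$
and the optimal cells minimize the sum of these costs over all partitions into $M$ sets.

*Proof of Proposition 1.* Put $\alpha=2/r$. Constants depend only on $r$.

*Construction.* We need a curve $\gamma$ with $\|\gamma(t)-\gamma(t')\|^2=|t-t'|^\alpha$. We also need a unit vector $v$ for which $\psi(t)=\langle v,\gamma(t)\rangle$ is odd and increasing, with $\psi(t)\asymp L^{1-1/r}t$ on $[0,2/L]$.

For $r=1$, take $\gamma(t)=t$ and $v=1$. For $r>1$, use the screw line of [15]. This is $\gamma(t)=(y\mapsto e^{ity}-1)$ in $L^2(\mathbb R,k_\alpha|y|^{-1-\alpha}dy)$, regarded as a real Hilbert space, with $k_\alpha$ a normalizing constant. The function $i\operatorname{sgn}(y)|y|^\alpha e^{-|y|/L}$ has norm proportional to $L^{1/r}$, and its inner product with $\gamma(t)$ is $2k_\alpha\arctan(Lt)$. Normalize it to obtain $v$.

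Let $b=\Lambda L^{-1-1/r}$. The constant $\Lambda$ is chosen at the end, and $L$ is then taken large. Let $t$ be uniform on $[-\frac12,\frac12]$, labeled by its sign, and set $x(t)=\gamma(t)+g(t)v$, where:

- for (a), $\varepsilon=0$ and $g(t)=b\operatorname{sgn}(t)$;
- for (b), $\varepsilon=b^r$ and $g(t)=b\operatorname{sgn}(t)\min\{|t|/\varepsilon,1\}$.

Then $\|x(t)-x(t')\|^2=|t-t'|^\alpha+G(t,t')$, where
$$G(t,t')=2\big(g(t)-g(t')\big)\big(\psi(t)-\psi(t')\big)+\big(g(t)-g(t')\big)^2\ge0 .$$
Distances are at least $|t-t'|^{1/r}$, and within a cluster they are at most twice this. So the distribution is $(r,2^r,0)$-regular. We have $\delta=2b$ in (a) and $\delta=0$ in (b).

Fix $M$ in the stated range and put $\theta=bL^{1-1/r}/M\ge\Lambda M^{-1-\alpha}$. In case (b), for large $L$, we have
$$\varepsilon\le\frac1{8M},\qquad b^2\le\theta,\qquad\theta\varepsilon M^{1+\alpha}\le\frac{\Lambda^{1+r}}L .$$

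*An upper bound on the cost.* For an interval of length $w$, the term $|t-t'|^\alpha$ contributes $\phi(w)=w^{1+\alpha}/((1+\alpha)(2+\alpha))$ to (6). Divide the two halves into $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$ equal intervals. Let $\Psi^*$ be the sum of their $\phi$-values. It equals $M\phi(1/M)$ for even $M$, and Taylor expansion gives $\Psi^*\le M\phi(1/M)+CM^{-2-\alpha}$ in general.

Within these intervals, $G$ vanishes unless one argument lies in $(-\varepsilon,\varepsilon)$, and there $G\le C\theta$. Hence
$$V_M\le\Psi^*+C\theta\varepsilon. \tag{7}$$

*A lower bound on the cost.* Let the $j$th optimal cell have parameter set $E_j$. Let $u_j,u_j'$ be the measures of its negative and positive parts, and $w_j=u_j+u_j'$. The map $t\mapsto\int_0^t1_{E_j}$ is 1-Lipschitz, fixes $0$, and carries Lebesgue measure on $E_j$ to Lebesgue measure on $[-u_j,u_j']$. For $t<0<t'$, the value $G(t,t')$ can only decrease when the arguments move towards $0$. The cost of the cell is therefore at least
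$$\phi(w_j)+\frac1{w_j}\int_{-u_j}^0\int_0^{u_j'}G(t,t')\,dt'\,dt. \tag{8}$$

By (7), the nonnegative numbers $\phi(w_j)-\phi(1/M)-\phi'(1/M)(w_j-1/M)$ sum to at most $CM^{-2-\alpha}+C\theta\varepsilon$. This is $o(M^{-1-\alpha})$ as $L\to\infty$, uniformly in $M$. So every $w_j$ lies in $[1/(2M),2/M]$.

Suppose $u_j\le u_j'$. For $t<0$ and $t'\ge u_j'/2\ge1/(8M)$, we have $G(t,t')\ge2b\,\psi(1/(8M))\ge c\theta$. The other case is symmetric, so the second term of (8) is at least $c\theta\min\{u_j,u_j'\}$.

Assign each cell its majority label. As the clusters have equal mass, ties can be broken so that both labels occur. Then $\mathrm{Miss}_M=\sum_j\min\{u_j,u_j'\}$. Let $a$ be the number of negative cells and $\frac12+e$ their total measure, so that $|e|\le\mathrm{Miss}_M$. We claim that
$$\sum_j\phi(w_j)\ge\Psi^*-CM^{-1-\alpha}|e|. \tag{9}$$
If $M$ is even or $|e|\ge1/(4M)$, this follows from $\sum_j\phi(w_j)\ge M\phi(1/M)$. Otherwise, Jensen's inequality bounds the sum below by
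$$\Psi(a,e)=a\,\phi\Big(\frac{1/2+e}{a}\Big)+(M-a)\,\phi\Big(\frac{1/2-e}{M-a}\Big).$$
This is convex in $a$, with real minimizer $M(\frac12+e)$. Its minimum over integers is thus attained at one of $a=(M\pm1)/2$. For either value, $\Psi(a,\cdot)$ is convex, $\Psi(a,0)=\Psi^*$, and
$$|\partial_e\Psi(a,0)|=\phi'\Big(\frac1{M-1}\Big)-\phi'\Big(\frac1{M+1}\Big)\le CM^{-1-\alpha}.$$
This proves (9).

Combining (7), (8) and (9) gives
$$(c\theta-CM^{-1-\alpha})\,\mathrm{Miss}_M\le C\theta\varepsilon,$$
with $c,C$ independent of $\Lambda$. Taking $\Lambda=2C/c$ yields $\mathrm{Miss}_M\le(2C/c)\varepsilon$, which proves (a) and (b).

*Part (c).* Take $x=(\gamma(t),\pm\delta/2)$, with an independent fair sign as the label. This distribution is also $(r,2^r,0)$-regular. By the same compression map and Jensen's inequality, any perfect refinement with $M$ cells costs at least $\phi(1)(M/2)^{-\alpha}$. Using $M$ equal intervals and ignoring the sign costs $\phi(1)M^{-\alpha}+\delta^2/4$. The latter is smaller for all $M\le L$ when $\delta=cL^{-1/r}$ and $c$ is small. □

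*Proof of Proposition 2.* The curve is bi-Lipschitz, so $\delta\asymp b$, and the distribution is $(1,A,0)$-regular uniformly in small $b$. The lower bound follows from (2). For the upper bound, let $M$ be large and $h=1/M$. We show that $\mathrm{Miss}_M>0$ implies $b\le Ch^2$.

*Cells are arcs.* By Lemma 3, each cell has parameter diameter $O(h)$. By Lemma 2(b) and (4), some insertion gains at least $ch^3$, so every deletion must cost at least $ch^3$. In particular, all cells have positive mass, and the centers are their centroids.

Suppose $t<t'<t''$ are parameters of points of $\mathcal C$, with $t,t''$ assigned to a center $\xi$ and $t'$ to another center $\xi'$. The function $\|\gamma(\cdot)-\xi\|^2-\|\gamma(\cdot)-\xi'\|^2$ has a critical point $y\in(t,t'')$, so $\xi-\xi'\perp\gamma'(y)$. Both centroids lie within $O(h^2)$ of the tangent line at $y$. Hence $\|\xi-\xi'\|=O(h^2)$, and deleting $\xi'$ costs $O(h^5)$, a contradiction. So each cell is an interval, apart from at most one that consists of an interval on each side of the gap.

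*The cost of a cell.* Reparametrize the curve and rescale the measure so that $f\|\gamma'\|^2\equiv1$ on $[0,1]$. This changes $b$ by a bounded factor and preserves the optimal partitions. By substitution in (6), an interval $I$ with midpoint $y$ and length $w$ costs $w^3J(y,w)$. Here $J$ is smooth and even in $w$, and $J(y,0)=1/12$. So the cost is $w^3/12+\mathcal E(I)$, where $\mathcal E(I)=O(w^5)$ and the gradient of $\mathcal E$ in the endpoints is $O(w^4)$.

Suppose a cell crosses the gap, so that $b=O(h)$. Let its parts have lengths $0<u\le u'$, and put $w=u+u'$. Its cost is the sum of the costs of the parts, plus $mm'/(m+m')$ times the squared distance between their centroids, where $m,m'$ are their masses. Across this cell, $f$ and $\gamma'$ vary by $O(h)$. The last term is therefore at least
$$(1-Ch)\frac{uu'}w\Big(\frac w2+b\Big)^2\ \ge\ \frac{uu'w}4+\frac{uu'b}2-Ch^3u .$$

Let $w_j$ be the lengths of the cells, not counting the gap. Let $I_j$ be their intervals, keeping only the longer part of the crossing cell. Since $w^3=u^3+u'^3+3uu'w$,
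$$V_M\ \ge\ \frac1{12}\sum_jw_j^3+\sum_j\mathcal E(I_j)+\frac{uu'b}2-Ch^3u. \tag{10}$$

*The lengths are nearly equal.* Let $\ell_1,\ell_2$ be the parameter lengths of the clusters, and $\bar w=(\ell_1+\ell_2)/M$. We use the identity
$$\sum_jw_j^3-M\bar w^3=\sum_j(w_j-\bar w)^2(w_j+2\bar w).$$
The clusters can be cut into a total of $M$ intervals of length $\bar w+O(h^2)$. By the identity, this partition costs at most $M\bar w^3/12+O(h^4)$. Comparison with (10) gives $\sum_j(w_j-\bar w)^2=O(h^3)$. Hence every $w_j\ge h/2$, and $\sum_j|w_j-\bar w|=O(h)$.

*Sliding the cells.* Say the shorter part lies in cluster 1. The cells wholly in cluster 1 have total length $\ell_1-u$, and the others have total length $\ell_2+u$. Multiply the lengths in these two groups by $\ell_1/(\ell_1-u)$ and $\ell_2/(\ell_2+u)$, and lay them out in order along the two clusters. This gives a partition into $M$ intervals.

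Let $\Sigma_i$ be the sum of $w_j^3$ over group $i$. The previous step gives $\Sigma_i=\bar w^2\ell_i+O(h^3)$. The sum of cubes therefore changes by
$$3u\Big(\frac{\Sigma_1}{\ell_1}-\frac{\Sigma_2}{\ell_2}\Big)+O(u^2h^2)=O(uh^3).$$
The endpoints of each $I_j$ move by $O(u)$, so $\sum_j\mathcal E(I_j)$ changes by $O(Muh^4)=O(uh^3)$. The new partition costs at least $V_M$. By (10), $uu'b/2\le Ch^3u$. Since $u>0$ and $u'\ge h/4$, we conclude that $b\le Ch^2$. □

*Proof of Corollary 2.* Put $s=(32A\log n/n)^{1/r}$. In each $\mathcal C_k$, take a maximal set with pairwise distances above $2s$. These sets have at most $As^{-r}\le n$ points in total. Consider the balls about these points with radii $2^js\le1$, $j\ge0$. By Chernoff's inequality and a union bound, with probability at least $1-1/n$, the empirical versions of $\mu_k$ and $\mu$ are within a factor $2$ of their means on every such ball belonging to cluster $k$.

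A ball of radius $t\in[4s,1]$ centered in $\mathcal C_k$ contains one of these balls of radius at least $t/4$. A ball of radius $t\in[4s,1/8]$ that meets $\mathcal C$ lies in one of radius at most $5t$. The sample is therefore $(r,\,2\cdot8^rA,\,4s)$-regular. Each point of $\mathcal C_k$ is within $3s$ of a sample point with label $k$, so the separation of the sample lies in $[\delta,\delta+6s]$. Both claims now follow from Theorem 2. □
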